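\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hpi}{\widehat\pi}
\newcommand{\hm}{\widehat m}
\newcommand{\hW}{\widehat W}
\newcommand{\tW}{\widetilde W}
\DeclareMathOperator*{\avg}{avg}

\title{Doubly-Robust Inference for Conditional Average Treatment Effects with an Arbitrary Second Stage}
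\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly-robust inference for conditional average treatment effects (CATEs) has been developed for particular linear second stages. We show that any second stage can be made doubly robust. Assume unconfoundedness, overlap, bounded outcomes and sub-Gaussian controls. Assume also that either a logistic propensity score model or a linear outcome model is correct, with $s$ of $d_z$ coefficients nonzero and $s\log(d_z\vee n)=o(\sqrt{n/\log n})$. The other nuisance function is unrestricted. Given any test for a regression sample, we construct pseudo-outcomes on which its rejection probability is within $o(1)$ of that on an i.i.d.\ oracle sample whose regression function is the CATE. Confidence sets and rates of estimation in any metric transfer as well. The second stage need not be linear or stable, and the CATE need not be smooth. The oracle sample has two-valued responses with a fixed noise level, so the results preserve size, coverage and rates, but not efficiency. The construction is not computationally efficient. For $n^6\le d_z\le e^{n/4}$ we prove two converses. When $s\ge2$, the sparsity condition is optimal up to the factor $\sqrt{\log n}$. Even when $s=1$, no single vector of pseudo-outcomes serves all tests.
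\end{abstract}

\section{Introduction}\label{sec:intro}

Let $D\in\{0,1\}$ be a treatment, $Y(1)$ and $Y(0)$ the potential outcomes, and $Y=Y(D)$ the observed outcome. Suppose treatment is unconfounded given controls $Z\in\R^{d_z}$, where $d_z$ may far exceed the sample size. For a conditioning variable $X$ that is a function of $Z$, the conditional average treatment effect (CATE) is
\begin{equation}\label{eq:cate}
g_0(x)=\E[Y(1)-Y(0)\mid X=x].
\end{equation}
If the propensity score were known, inverse weighting would give a pseudo-outcome with regression function $g_0$. Any method for nonparametric regression could then be applied to it, including confidence bands, specification and shape tests, forests and policy learning. In an observational study the pseudo-outcome must be built from a fitted propensity score and fitted outcome regressions. If one of these models is wrong, the estimation error of the other enters at first order, and regression theory no longer applies.

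\citet{BN23} solve this problem for a series second stage. They fit a separate pair of nuisance models for each of $k$ basis terms, with estimating equations that cancel the bias in that term. They then rederive the limit theory of the series estimator. The method uses the linearity of the second stage. It requires sparse limits for all $2k$ fits, including the misspecified ones. With normalized splines it also requires $s\,k^{3/2}\log d_z=o(\sqrt n)$, where $s$ is the sparsity level.

Their construction raises two questions. Which second stages can be made doubly robust? And must the first stage be tailored to the second, or could one pseudo-outcome serve every purpose?

We answer both questions under overlap, bounded outcomes and sub-Gaussian controls, when one of the two models is correct and $s$-sparse and the other nuisance function is arbitrary. Write $S=s\log(d_z\vee n)$. The benchmark is an i.i.d.\ oracle sample whose responses take two values $\pm B$ and have regression function $g_0$. The constant $B$ depends only on the overlap bound.

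\begin{enumerate}[(1)]
\item \emph{Every second stage can be made doubly robust.} Given any $M$ tests, we construct one vector of pseudo-outcomes on which each test has its oracle rejection probability, up to an error of order
\begin{equation}\label{eq:intro-rate}
\sqrt{\frac{S\,K_M\log(en/K_M)}{n}},\qquad K_M=\min\{n,\,S+\log M\}.
\end{equation}
The tests need only be measurable. For a single test the error vanishes if $S=o(\sqrt{n/\log n})$. Under the same condition any confidence set has a doubly-robust version with the same asymptotic coverage, and any estimator has one with the same rate in a given metric. This condition does not involve the complexity of the second stage, the dimension of $X$ or the smoothness of $g_0$.

\item \emph{Tailoring is necessary.} Let $n^6\le d_z\le e^{n/4}$. Even for $s=1$, every choice of pseudo-outcomes is, under some law in the model, at total variation distance $1-o(1)$ from the oracle sample, with the controls included in both. For $s\ge2$, transfer fails for a single test once $S/\sqrt n\to\infty$. If $s\ge\log n$, $s^2\log d_z\le n$ and $\log M\ge 3S$, then \eqref{eq:intro-rate} gives the exact threshold, including its logarithm.
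\end{enumerate}

These results describe what is statistically possible. The noise level $B$ is well above that of an efficient pseudo-outcome, and the construction searches over exponentially many candidate nuisance functions. The estimator of \citet{BN23} is computed by convex programs and allows sub-Gaussian outcome errors, so it remains the practical choice where its assumptions hold.

\paragraph{Prior Literature.}
\citet{Tan20} and \citet{SRR19} obtain doubly-robust intervals for average effects when both fitted models have sparse limits. \citet{WTHZ21} and \citet{BN23} extend this approach to conditional effects. For the average effect, the wrong model can be left unrestricted. This was shown by \citet{AIW18} for a sparse outcome model, by \citet{WS24} for a sparse propensity score, and by \citet{LWW23} when it is not known which is correct. These three papers require $s\log d_z=o(\sqrt n)$. \citet{HW21}, \citet{GYCF26} and \citet{Gu26} develop balancing over general function classes. \citet{BCVG17} and \citet{BKDB24} use auxiliary low-dimensional regressions instead. The targets in this literature are scalar parameters or finite collections of linear contrasts.

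When both nuisance functions are estimated well, \citet{SC21} and \citet{FHLZ22} give CATE inference by series and kernels, and \citet{LS26} and \citet{Esc26} give specification tests. Closest to us in generality are \citet{Ken23}, who treats second stages satisfying a stability condition, and \citet{FS23}, who bound excess risk. Their remainders contain a product of the two nuisance errors, which is of first order when one model is wrong. We know of no earlier result that transfers the size and power of an arbitrary test under such misspecification. Comparing experiments through a randomization goes back to \citet{LeCam64}. There, one randomization serves all decision problems. Our second result shows that no such randomization exists here.

We borrow several ideas. Outcome-side weights may depend on treatments but not on the outcomes they multiply \citep{AIW18}. Propensity-side weights must be learned from other units \citep{WS24}. A fit that already satisfies the balance constraints is left alone \citep{LWW23}. Our concentration argument uses the entropy method of \citet{Mar86}, together with the fact that revealing a random set of coordinates weakens dependence \citep{Mon08,RT12}. Our first lower bound is a standard sparse-mixture argument, as in \citet{CG17}. The new ingredients are the calibration of a nonlinear rejection probability, the concentration inequality that makes this feasible, a coupling that extends it to estimators, and the second lower bound.

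\paragraph{Paper Structure.}
Section~\ref{sec:setup} gives the model and the construction. Section~\ref{sec:overview} states the two main lemmas and explains their role. Section~\ref{sec:main} contains the transfer theorems and their converses. Section~\ref{sec:cate} applies them to the CATE, and Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

\paragraph{Notation.}
For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_0$ counts nonzero entries. For a random variable $\zeta$, let $\|\zeta\|_{P,q}=(\E|\zeta|^q)^{1/q}$ and $\|\zeta\|_{\psi_2}=\inf\{r>0:\E e^{\zeta^2/r^2}\le2\}$. The logistic function is $\Lambda$. Positive constants $c,C$ depend only on the constants $\eta,\kappa$ introduced below and may change from line to line. We assume $n\ge3$ and $1\le s\le d_z$. All procedures and events considered are assumed measurable.

\section{Setup}\label{sec:setup}

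\subsection{Setting}

Let $\pi^\star(Z)=\Pr(D=1\mid Z)$, $m_d^\star(Z)=\E[Y\mid D=d,Z]$ and $\tau=m_1^\star-m_0^\star$.

\begin{assumption}[Identification]\label{as:id}\leavevmode
\begin{enumerate}[(i)]
\item We observe $2n$ independent copies of $(Y,D,Z)$.
\item $(Y(1),Y(0))\perp D\mid Z$, and $|Y(1)|,|Y(0)|\le1$.
\item $\eta\le\pi^\star(Z)\le1-\eta$ almost surely, for a known $\eta\in(0,1/4]$.
\end{enumerate}
\end{assumption}

\begin{assumption}[One Sparse Model]\label{as:sparse}
For known $s$ and $\kappa\ge2$:
\begin{enumerate}[(i)]
\item $\|b'Z\|_{\psi_2}\le\kappa\|b'Z\|_{P,2}<\infty$ whenever $\|b\|_0\le2s$.
\item Either $\pi^\star(Z)=\Lambda(\gamma'Z)$ with $\|\gamma\|_0\le s$, or $m_d^\star(Z)=\alpha_d'Z$ with $\|\alpha_d\|_0\le s$ for both $d=0,1$.
\end{enumerate}
\end{assumption}

Let $\calP$ be the set of laws satisfying both assumptions. The researcher does not know which alternative in Assumption~\ref{as:sparse}(ii) holds. No eigenvalue condition is imposed on $Z$.

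Observations $1,\dots,n$ form the main sample and the others form the pilot sample. Put $\bZ=(Z_1,\dots,Z_n)$. We identify a function of $Z$ with its vector of values on the main sample, so that $\pi^\star,\tau\in\R^n$ and $m^\star=(m_0^\star,m_1^\star)\in\R^{2n}$.

For $B\ge2$, the \emph{oracle sample} $(\bZ,W)$ consists of i.i.d.\ pairs $(Z_i,W_i)$, $i\le n$, with
\begin{equation}\label{eq:oracle}
W_i\in\{-1,1\},\qquad \E[W_i\mid Z_i]=\tau(Z_i)/B.
\end{equation}
For any conditioning variable $X$, including $X=Z$, the pairs $(X_i,BW_i)$ are an ordinary regression sample. Its mean function is $g_0$ and its conditional variance is $B^2-g_0^2$. The construction below requires $B\ge20/\eta$.

\subsection{Estimator and Inference Procedure}\label{sec:procedure}

We construct a signal $\hW\in\{-1,1\}^n$ from the observed data. The second stage is then run on $(\bZ,\hW)$ exactly as it would be on $(\bZ,W)$.

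The second stage enters through a list of \emph{rules} $\varphi_j(\bZ,w,\tilde w)\in[0,1]$, $j\le M$, where $w,\tilde w\in\{-1,1\}^n$. A \emph{test} is a rule that ignores $\tilde w$. The argument $\tilde w$ is needed only for estimators. If the second stage uses a random seed, we draw it first and condition on it. For $x,\tilde x\in\R^n$ with $|x_i|+|\tilde x_i|\le1$, define a probability mass function and the corresponding mean of each rule by
\begin{equation}\label{eq:Phi}
Q_{x,\tilde x}(w,\tilde w)=\prod_{i=1}^n\frac{1+x_iw_i+\tilde x_i\tilde w_i}{4},\qquad
\Phi_j(x,\tilde x)=\sum_{w,\tilde w}\varphi_j(\bZ,w,\tilde w)\,Q_{x,\tilde x}(w,\tilde w).
\end{equation}
Under $Q_{x,\tilde x}$, the signs $w_i$ are independent with means $x_i$, and the signs $\tilde w_i$ are independent with means $\tilde x_i$. The function $\Phi_j$ is affine in each pair $(x_i,\tilde x_i)$. Hence expectations pass through $\Phi_j$ whenever these pairs are independent across $i$.

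The first stage supplies pilots $\hpi\in[\eta,1-\eta]^n$ and $\hm\in[-1,1]^{2n}$, finite lists of candidates $\Pi\subset[\eta,1-\eta]^n$ and $\calM\subset[-1,1]^{2n}$, and a tolerance $\lambda$. These depend only on the pilot sample and $\bZ$. The augmented inverse propensity weighted signal is
\[
\psi_i(\pi,m)=m_{1i}-m_{0i}+\frac{D_i(Y_i-m_{1i})}{\pi_i}-\frac{(1-D_i)(Y_i-m_{0i})}{1-\pi_i}.
\]
On the ranges above, $|\psi_i|\le2/\eta$. Its conditional mean given $Z_i$ is $\tau_i$ if $\pi=\pi^\star$ or $m=m^\star$.

\emph{Step 1: Assign roles.} Draw independent fair coins $R_i\in\{0,1\}$. Units with $R_i=1$ carry the signal, and the others carry bias corrections. For weights $u\in[-3/\eta,3/\eta]^n$ and $v\in[-1/\eta,1/\eta]^n$, put
\[
V_i(u,v)=\frac2B\Big\{R_i\psi_i(\hpi,\hm)+(1-R_i)\big[u_i(D_i-\hpi_i)+v_i(Y_i-\hm_{D_ii})\big]\Big\}.
\]

\emph{Step 2: Measure imbalance.} Define
\begin{align*}
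G^{\mathrm p}_i(\pi;u)&=\tfrac2B\big\{R_i\psi_i(\hpi,\hm)+(1-R_i)u_i(\pi_i-\hpi_i)\big\},\\
G^{\mathrm o}_i(m;v)&=\tfrac2B\big\{R_i\psi_i(\hpi,\hm)+(1-R_i)v_i(m_{D_ii}-\hm_{D_ii})\big\},\\
H_i(\pi,m)&=\tfrac2B R_i\psi_i(\pi,m).
\end{align*}
The first two replace a correction by the mean it would have if the candidate were true. The third is the signal we would use if we knew the candidate to be true. The imbalances are
\begin{align}
I^{\mathrm p}(u)&=\max_{j\le M}\max_{\pi\in\Pi}\big|\Phi_j\big(G^{\mathrm p}(\pi;u),H(\pi,\hm)\big)-\Phi_j\big(H(\pi,\hm),H(\pi,\hm)\big)\big|,\label{eq:Ip}\\
I^{\mathrm o}(v)&=\max_{j\le M}\max_{m\in\calM}\big|\Phi_j\big(G^{\mathrm o}(m;v),H(\hpi,m)\big)-\Phi_j\big(H(\hpi,m),H(\hpi,m)\big)\big|.\label{eq:Io}
\end{align}
A maximum over an empty list is zero.

\emph{Step 3: Calibrate.} Set $\widehat u=0$ if $I^{\mathrm p}(0)\le\lambda$, and otherwise let $\widehat u$ minimize $I^{\mathrm p}$. Set $\widehat v=0$ if $I^{\mathrm o}(0)\le\lambda$, and otherwise let $\widehat v$ minimize $I^{\mathrm o}$. Each criterion is continuous on a compact set. We select its minimizer as a measurable function of the data that enter that criterion.

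\emph{Step 4: Round.} Draw independent signs $\hW_i$ with means $V_i(\widehat u,\widehat v)$.

Because $B\ge20/\eta$, each of the pairs $(V_i,H_i)$, $(G_i^{\mathrm p},H_i)$, $(G_i^{\mathrm o},H_i)$ and $(H_i,H_i)$ has $\ell_1$ norm at most $1/2$. Indeed, the norm is at most $8/(\eta B)$ if $R_i=1$ and at most $10/(\eta B)$ if $R_i=0$.

\subsection{Pilot and Tuning Parameter Selection}\label{sec:tuning}

Let $\calF_\pi=\{\Lambda(\gamma'z):\|\gamma\|_0\le s\}$. Let $\calF_m$ consist of the functions $\alpha'z$ with $\|\alpha\|_0\le s$, clipped to $[-2,2]$. On the pilot sample, regress $D$ over $\calF_\pi$. For each $d$, regress $\one\{D=d\}Y$ over the functions $\one\{D=d\}f(Z)$, $f\in\calF_m$. Use least squares, solved to within $1/n$ in average squared error. Clip the fits to $[\eta,1-\eta]$ and $[-1,1]$ to obtain $\hpi$ and $\hm$.

Recall that $S=s\log(d_z\vee n)$ and $K_M=\min\{n,S+\log M\}$. If $S+\log M>n$, skip calibration and set $\widehat u=\widehat v=0$. Otherwise put
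\begin{equation}\label{eq:tuning}
\delta=C_1\sqrt{\frac{S\log(en/K_M)}{n}},\qquad K=C_2K_M,\qquad \lambda=\frac{33\,\delta\sqrt K}{\eta^2B}.
\end{equation}
The constants $C_1,C_2$ depend only on $\eta,\kappa$ and are fixed in the proof of Lemma~\ref{lem:first}.

To form $\Pi$, evaluate the functions in $\calF_\pi$ on $\bZ$ and clip them to $[\eta,1-\eta]$. Take a smallest subset of these vectors that covers them at Euclidean radius $n^{-1/2}$. Project each of its members onto the cube $\{\pi:\|\pi-\hpi\|_\infty\le\delta\}$, and keep the projections that lie within Euclidean distance $\sqrt K$ of $\hpi$. Form $\calM$ in the same way around $\hm$, starting from all pairs of members of such a cover for $\calF_m$ clipped to $[-1,1]$.

\section{Theory Overview}\label{sec:overview}

\subsection{Uniform First-Stage Convergence}

The analysis of calibration uses the first stage only through the following condition.

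\begin{condition}[One Localized Model]\label{cond:lists}
There are numbers $\delta>0$, $K\ge1$ and $\beta\ge0$ such that:
\begin{enumerate}[(i)]
\item Each of $\Pi,\calM$ has at most $e^K$ members. Each member is within $\delta$ of its pilot in the maximum norm and within $\sqrt K$ of it in the Euclidean norm.
\item With probability at least $1-\beta$, at least one of the following holds:
\begin{align*}
\text{(P)}\quad&\|\pi^\star-\hpi\|\le\sqrt K\ \text{ and }\ \|\pi-\pi^\star\|\le\delta\sqrt K\text{ for some }\pi\in\Pi;\\
\text{(O)}\quad&\|m^\star-\hm\|\le\sqrt K\ \text{ and }\ \|m-m^\star\|\le\delta\sqrt K\text{ for some }m\in\calM.
\end{align*}
\end{enumerate}
\end{condition}

The condition does not mention sparsity or link functions, so other models and learners can be used wherever it can be verified.

\begin{lemma}[First-Stage Convergence]\label{lem:first}
Suppose Assumptions~\ref{as:id} and~\ref{as:sparse} hold. With probability at least $1-C/n$, the pilot of a correct model has Euclidean error at most $C\sqrt S$ on the main sample. If $S+\log M\le n$, the choices in Section~\ref{sec:tuning} satisfy Condition~\ref{cond:lists} with $\beta=C/n$.
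\end{lemma}

\subsection{Managing First-Stage Bias}

Suppose for a moment that $\Phi_j$ were proportional to $\sum_ip_j(X_i)x_i$ for a basis term $p_j$. Then \eqref{eq:Ip} and \eqref{eq:Io} would be balance conditions weighted by $p_j(X)$, similar to those of \citet{BN23}. For a general rule, the gradient of $\Phi_j$ takes the place of the basis term.

This gradient depends on the data and on the unknown nuisance function. It cannot be treated as constant, because the vectors compared in \eqref{eq:Ip} and \eqref{eq:Io} can be at a Euclidean distance of order $\sqrt S$, which diverges. For the same reason a Lipschitz bound is of no use. The next lemma shows that the fluctuations depend on the largest coordinate of the difference between the vectors, and not on its Euclidean length.

\begin{lemma}[Concentration for Coupled Signals]\label{lem:conc}
Let $\Phi$ be defined by \eqref{eq:Phi} from any $[0,1]$-valued rule, with $\bZ$ fixed. Regard it as a function of $n$ points of $\R^2$.
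\begin{enumerate}[(a)]
\item $\|\nabla\Phi\|\le1$ on the convex set where each of the $n$ points has $\ell_1$ norm at most $3/4$.
\item Let $\xi_1,\dots,\xi_n$ be independent random vectors. Let $f_i,g_i\in\R^2$ be functions of $\xi_i$ with $\|f_i\|_1,\|g_i\|_1\le1/2$ and $\|f_i-g_i\|\le\delta_0$. Then for every $t>0$,
\[
\Pr\Big(|\Phi(f)-\Phi(g)|>\tfrac32\|\E[f-g]\|+3\delta_0\sqrt t\Big)\le2e^{-t}.
\]
\end{enumerate}
\end{lemma}

The bound involves neither $n$ nor the degree of the polynomial $\Phi$. A union bound over candidates and rules therefore costs only $\delta\sqrt K$.

We use the lemma twice. If the propensity model is correct, it shows that some weights $u$ make $I^{\mathrm p}$ small. It also shows that $I^{\mathrm o}(0)$ is already small, so that $\widehat v=0$ with high probability. Thus the correction designed for the wrong model switches itself off. The roles are reversed if the outcome model is correct.

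\section{Main Results}\label{sec:main}

We begin with a finite-sample bound for a general first stage.

\begin{theorem}[Transfer of Rules]\label{thm:rules}
Suppose Assumption~\ref{as:id} and Condition~\ref{cond:lists} hold. Let $B\ge20/\eta$ and $\lambda=33\delta\sqrt K/(\eta^2B)$, and calibrate $\hW$ to any $M\le e^K$ rules. On an extension of the probability space there is a vector $\tW$ such that $(\bZ,\tW)$ has the law of the oracle sample and
\begin{equation}\label{eq:transfer}
\max_{j\le M}\big|\E\varphi_j(\bZ,\hW,\tW)-\E\Phi_j(\tau/B,\tau/B)\big|\le2\lambda+4e^{-K}+\beta.
\end{equation}
\end{theorem}

From now on we use the first stage of Section~\ref{sec:tuning} and write
\[
\eps_n(M)=\frac1B\sqrt{\frac{S\,K_M\log(en/K_M)}{n}}+\frac1n .
\]
If $\log M=O(S)$, and in particular if $M$ is polynomial in $n$, then $\eps_n(M)\to0$ whenever
\begin{equation}\label{eq:sparsity}
s\log(d_z\vee n)=o\big(\sqrt{n/\log n}\big).
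\end{equation}

\subsection{Tests and Estimators}

\begin{theorem}[Doubly-Robust Version of Any Test]\label{thm:tests}
Let $B\ge20/\eta$. For any tests $\varphi_1,\dots,\varphi_M$, the signal calibrated to them satisfies
\[
\sup_{P\in\calP}\ \max_{j\le M}\big|\E_P\varphi_j(\bZ,\hW)-\E_P\varphi_j(\bZ,W)\big|\le C\eps_n(M).
\]
\end{theorem}

The bound holds at every law in $\calP$, so it transfers the entire power function.

Estimation does not reduce to this statement. The event that an estimator is close to its target depends on the unknown target, and there may be too many possible targets. We calibrate instead to the event that two runs of the estimator agree. This is the purpose of the second argument of a rule.

\begin{theorem}[Doubly-Robust Version of Any Estimator]\label{thm:est}
Let $B\ge20/\eta$. Let $T(\bZ,w)$ take values in a pseudometric space $(\Theta,\rho)$, and let $r_1,\dots,r_M>0$. Calibrate $\hW$ to the rules $\one\{\rho(T(\bZ,w),T(\bZ,\tilde w))>2r_j\}$. Then for all $P\in\calP$, $\theta\in\Theta$ and $j\le M$,
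\[
P\big(\rho(T(\bZ,\hW),\theta)>3r_j\big)\le3\,P\big(\rho(T(\bZ,W),\theta)>r_j\big)+C\eps_n(M).
\]
\end{theorem}

The size of $\Theta$ plays no role. Take the radii $2^l$ for integers $|l|\le n$, and assume \eqref{eq:sparsity}. Any oracle rate $O_P(r_n)$ with $|\log r_n|=O(\log n)$ is then retained, whether or not $r_n$ is known. In particular, a rate-adaptive estimator remains rate-adaptive.

There is also a reduction in the opposite direction. Given a sample from \eqref{eq:oracle} with $B=2$, draw fair coins $D_i$ and set $Y_i=(2D_i-1)W_i$. If $Z$ satisfies Assumption~\ref{as:sparse}(i), the resulting law is in $\calP$ and has the same $\tau$. Under \eqref{eq:sparsity}, testing and estimation problems about $\tau$ in $\calP$ therefore lie between two regression problems. One has $2n$ observations and noise level $2$. The other has $n$ observations and noise level $20/\eta$.

\subsection{Confidence Sets}

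Let $\calC(\bZ,w)\subset\Theta$ be any confidence set for the oracle sample. Write $\calC^h$ for the set of points at distance at most $h$ from $\calC$.

\begin{corollary}[Validity of Confidence Sets]\label{cor:sets}
Let $B\ge20/\eta$ and $P\in\calP$.
\begin{enumerate}[(a)]
\item Let $\mathcal N\subset\Theta$ be finite and $h\ge0$. Calibrate $\hW$ to the tests $\one\{t\in\calC^h(\bZ,w)\}$, $t\in\mathcal N$, and to any $L$ further events. For every $\theta$ within distance $h$ of $\mathcal N$,
\[
P\big(\theta\in\calC^{2h}(\bZ,\hW)\big)\ge P\big(\theta\in\calC(\bZ,W)\big)-C\eps_n(|\mathcal N|+L).
\]
The $L$ events, such as bounds on the diameter of $\calC$, keep their oracle probabilities up to the same error.
\item For each $t\in\Theta$, calibrate a signal $\hW^t$ to the single test $\one\{t\in\calC(\bZ,w)\}$. Put $\widehat\calC=\{t:t\in\calC(\bZ,\hW^t)\}$. Then for every $t\in\Theta$,
\[
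\big|P(t\in\widehat\calC)-P(t\in\calC(\bZ,W))\big|\le C\eps_n(1).
\]
\item Let $T$ be an estimator and $r>0$. Intersect $\widehat\calC$ with the closed ball of radius $3r$ around the estimator of Theorem~\ref{thm:est}, calibrated with the single radius $r$. The resulting set has diameter at most $6r$. Its probability of covering any $\theta$ differs from $P(\theta\in\calC(\bZ,W))$ by at most $3P(\rho(T(\bZ,W),\theta)>r)+C\eps_n(1)$.
\end{enumerate}
\end{corollary}

\subsection{Lower Bounds}

Define the smallest error attainable for the hardest family of $M$ tests,
\[
\calE_n(M)=\sup_{\varphi_1,\dots,\varphi_M}\ \inf_{\hW}\ \sup_{P\in\calP}\ \max_{j\le M}\big|\E_P\varphi_j(\bZ,\hW)-\E_P\varphi_j(\bZ,W)\big|.
\]
The infimum is over all randomized maps from the $2n$ observations to $\{-1,1\}^n$. Theorem~\ref{thm:tests} gives $\calE_n(M)\le C\eps_n(M)$ when $B\ge20/\eta$.

\begin{theorem}[Limits of Transfer]\label{thm:lower}
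Let $s,d_z,M$ and $B\ge2$ depend on $n$, with $d_z\ge n^6$ and $s^2\log d_z\le n$.
\begin{enumerate}[(a)]
\item If $s\ge2$ and $S/(B\sqrt n)\to\infty$, then $\liminf_n\calE_n(1)\ge1/2$.
\item If $\log M\ge3S$ and
\[
\frac{S\,K_M\min\{s,\log(en/K_M)\}}{nB^2}\to\infty,
\]
then $\calE_n(M)\to1$.
\end{enumerate}
\end{theorem}

Fix $B\ge20/\eta$. The laws constructed for one sparsity level belong to $\calP$ at every larger level. So if $\log d_z\le n/4$, we can drop the restriction $s^2\log d_z\le n$ from (a) by applying it at level $\min\{s,\lfloor\sqrt{n/\log d_z}\rfloor\}$. Condition \eqref{eq:sparsity} is thus within a factor $\sqrt{\log n}$ of necessary.

Next take $s=1$ and $\log M\ge3n$ in (b). For every signal there is then a law in $\calP$ under which $(\bZ,\hW)$ and $(\bZ,W)$ are at total variation distance $1-o(1)$. Each test can be made doubly robust, but no signal achieves this for all tests at once. The tests in this construction depend on the controls $Z$. The result does not say that a given low-dimensional second stage needs many nuisance fits.

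Finally, if $s\ge\log n$ and $\log M\ge3S$, part (b) matches Theorem~\ref{thm:tests} in the range of Theorem~\ref{thm:lower}. The error $\calE_n(M)$ tends to zero if \eqref{eq:intro-rate} tends to zero, and to one if \eqref{eq:intro-rate} diverges.

\section{Inference on the Conditional Average Treatment Effect}\label{sec:cate}

In this section $P\in\calP$, $B=20/\eta$, and \eqref{eq:sparsity} holds. Each second stage must still satisfy its own regularity conditions on the regression sample $(X_i,BW_i)$.

\paragraph{Pointwise intervals.}
Since $g_0(x)\in[-2,2]$, apply Corollary~\ref{cor:sets}(a) with a grid of mesh $h=n^{-2}$. Any asymptotically valid oracle interval for $g_0(x)$ remains valid after it is widened by $2n^{-2}$ at each end. It may come from a series, a local polynomial or a forest \citep{WA18}, with or without data-driven tuning.

\paragraph{Uniform bands.}
Let $g_0$ lie in a given H\"older ball of smoothness $a$ on $[0,1]^{d_x}$. This ball has a sup-norm $h$-net with logarithmic size $O(h^{-d_x/a})$ \citep[Theorem~2.7.1]{VW96}. Take $h=n^{-a/(2a+d_x)}$, which is negligible relative to the optimal width $(\log n/n)^{a/(2a+d_x)}$. If $a>d_x/2$, the logarithmic size is a power of $n$ below $1/2$, so the error in Corollary~\ref{cor:sets}(a) vanishes. One signal then transfers any valid oracle band. For smaller $a$, parts (b) and (c) give confidence sets without a stronger sparsity condition.

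For comparison, let $d_x=1$ and $a=2$, so that a spline estimator needs $k\gtrsim n^{1/5}$ terms. The first-stage bias condition of \citet{BN23} then requires $s\log d_z=o(n^{1/5})$ for both working models. Here the requirement is \eqref{eq:sparsity}, and it applies only to the correct model.

\paragraph{Specification and shape tests.}
Theorem~\ref{thm:tests} applies to the adaptive test of a parametric regression function in \citet{HS01}, and hence to testing that the CATE is constant. It also applies to the monotonicity tests of \citet{Che19}. Their asymptotic size and separation rates carry over, including any maximization over bandwidths and any bootstrap critical values.

\paragraph{Treatment choice.}
Let $\mathcal A$ be a countable class of policies $A:\R^{d_z}\to\{0,1\}$ with VC dimension $\mathsf V\in[1,n]$. Estimate the welfare function $A\mapsto\E[A(Z)\tau(Z)]$ by $A\mapsto Bn^{-1}\sum_iA(Z_i)w_i$. On the oracle sample the expected supremum error is at most $CB\sqrt{\mathsf V/n}$ \citep[Theorems~2.6.7 and~2.14.1]{VW96}. By Theorem~\ref{thm:est}, maximizing the calibrated estimate gives regret $O_P(\sqrt{\mathsf V/n})$. \citet{AW21} obtain this order under a product-rate condition on the nuisance estimators. Here one nuisance model may be arbitrarily wrong, however fast $\mathsf V$ grows.

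\section{Conclusion}\label{sec:conclusion}

In the model $\calP$ and under \eqref{eq:sparsity}, double robustness places no restriction on the form of the second stage. Tests, confidence sets and estimation rates transfer from nonparametric regression at a fixed noise level. In general the first stage must be calibrated to the second.

Three questions remain open. We do not know whether the factor $\sqrt{\log n}$ is needed for a single test. We have not determined the smallest admissible noise level. We also do not know which nonlinear second stages can be calibrated in polynomial time.

\begin{thebibliography}{99}\small
\bibitem[Athey et al.(2018)]{AIW18} Athey, S., G. W. Imbens and S. Wager (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B} 80, 597--623.
\bibitem[Athey and Wager(2021)]{AW21} Athey, S. and S. Wager (2021). Policy learning with observational data. \emph{Econometrica} 89, 133--161.
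\bibitem[Baybutt and Navjeevan(2023)]{BN23} Baybutt, A. and M. Navjeevan (2023). Doubly-robust inference for conditional average treatment effects with high-dimensional controls. arXiv:2301.06283.
\bibitem[Benkeser et al.(2017)]{BCVG17} Benkeser, D., M. Carone, M. J. van der Laan and P. B. Gilbert (2017). Doubly robust nonparametric inference on the average treatment effect. \emph{Biometrika} 104, 863--880.
\bibitem[Bonvini et al.(2024)]{BKDB24} Bonvini, M., E. H. Kennedy, O. Dukes and S. Balakrishnan (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.
\bibitem[Cai and Guo(2017)]{CG17} Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45, 615--646.
\bibitem[Chetverikov(2019)]{Che19} Chetverikov, D. (2019). Testing regression monotonicity in econometric models. \emph{Econometric Theory} 35, 729--776.
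\bibitem[Escanciano(2026)]{Esc26} Escanciano, J. C. (2026). Locally robust kernel specification tests for conditional moment restrictions. arXiv:2607.24382.
\bibitem[Fan et al.(2022)]{FHLZ22} Fan, Q., Y.-C. Hsu, R. P. Lieli and Y. Zhang (2022). Estimation of conditional average treatment effects with high-dimensional data. \emph{J. Bus. Econom. Statist.} 40, 313--327.
\bibitem[Foster and Syrgkanis(2023)]{FS23} Foster, D. J. and V. Syrgkanis (2023). Orthogonal statistical learning. \emph{Ann. Statist.} 51, 879--908.
\bibitem[Gu(2026)]{Gu26} Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
\bibitem[Gu et al.(2026)]{GYCF26} Gu, Y., Q. Yin, T. Cai and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\bibitem[Gy\"orfi et al.(2002)]{GKKW02} Gy\"orfi, L., M. Kohler, A. Krzy\.zak and H. Walk (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
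\bibitem[Hirshberg and Wager(2021)]{HW21} Hirshberg, D. A. and S. Wager (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.
\bibitem[Horowitz and Spokoiny(2001)]{HS01} Horowitz, J. L. and V. G. Spokoiny (2001). An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. \emph{Econometrica} 69, 599--631.
\bibitem[Kennedy(2023)]{Ken23} Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. \emph{Electron. J. Stat.} 17, 3008--3049.
\bibitem[Le Cam(1964)]{LeCam64} Le Cam, L. (1964). Sufficiency and approximate sufficiency. \emph{Ann. Math. Statist.} 35, 1419--1455.
\bibitem[Liu et al.(2023)]{LWW23} Liu, L., X. Wang and Y. Wang (2023). Root-$n$ consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity. arXiv:2305.04174.
\bibitem[Lu and Song(2026)]{LS26} Lu, H. and X. Song (2026). Orthogonal integrated conditional moment tests for treatment effect heterogeneity. arXiv:2607.12622.
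\bibitem[Marton(1986)]{Mar86} Marton, K. (1986). A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32, 445--446.
\bibitem[Montanari(2008)]{Mon08} Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19, 385--403.
\bibitem[Raghavendra and Tan(2012)]{RT12} Raghavendra, P. and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{Proc. SODA}, 373--387.
\bibitem[Semenova and Chernozhukov(2021)]{SC21} Semenova, V. and V. Chernozhukov (2021). Debiased machine learning of conditional average treatment effects and other causal functions. \emph{Econom. J.} 24, 264--289.
\bibitem[Smucler et al.(2019)]{SRR19} Smucler, E., A. Rotnitzky and J. M. Robins (2019). A unifying approach for doubly-robust $\ell_1$ regularized estimation of causal contrasts. arXiv:1904.03737.
\bibitem[Tan(2020)]{Tan20} Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. \emph{Ann. Statist.} 48, 811--837.
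\bibitem[van der Vaart and Wellner(1996)]{VW96} van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Wager and Athey(2018)]{WA18} Wager, S. and S. Athey (2018). Estimation and inference of heterogeneous treatment effects using random forests. \emph{J. Amer. Statist. Assoc.} 113, 1228--1242.
\bibitem[Wang and Shah(2024)]{WS24} Wang, Y. and R. D. Shah (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. \emph{Ann. Statist.} 52. arXiv:2011.08661.
\bibitem[Wu et al.(2021)]{WTHZ21} Wu, P., Z. Tan, W. Hu and X.-H. Zhou (2021). Model-assisted inference for covariate-specific treatment effects with high-dimensional data. arXiv:2105.11362.
\end{thebibliography}

\appendix

\section{Proofs for Results in Main Text}

\subsection{Proofs for First Stage Results}

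\subsubsection*{Proof of Lemma~\ref{lem:first}}

We use two standard facts.

First, for a fixed support, $\calF_\pi$ and $\calF_m$ are bounded monotone transformations of a linear space of dimension at most $s$. They are therefore VC-subgraph classes of index at most $s+2$. By \citet[Lemmas~2.6.15 and~2.6.18, Theorem~2.6.7]{VW96} and a union over supports, each class $\calF$ has covering numbers
\begin{equation}\label{eq:cover}
\sup_QN(\epsilon,\calF,L^2(Q))\le d_z^s(C/\epsilon)^{Cs},\qquad 0<\epsilon<1.
\end{equation}

Second, consider a regression with $n$ observations in which the response and all $f\in\calF$ are bounded by $2$. Let $L(f)$ and $L_n(f)$ be the population and empirical excess squared loss relative to the regression function. Theorem~11.4 of \citet{GKKW02} gives, for $t>0$,
\begin{equation}\label{eq:gkkw}
\Pr\big(L(f)\ge2L_n(f)+2t\text{ for some }f\in\calF\big)\le14\sup_QN(t/80,\calF,L^1(Q))\,e^{-cnt}.
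\end{equation}

\emph{Step 1: Mean square error.} Let $f^\star$ be a correctly specified function among $\pi^\star,m_0^\star,m_1^\star$. Let $\check f$ be its fit before the final clipping. The empirical excess loss of this fit is at most $1/n$. Apply \eqref{eq:cover} and \eqref{eq:gkkw} with $t=CS/n$. With probability at least $1-Ce^{-S}\ge1-C/n$,
\[
\|\check f-f^\star\|_{P,2}^2\le CS/n.
\]
For an outcome regression we also used that the factor $\one\{D=d\}$ does not increase covering numbers, and that $\Pr(D=d\mid Z)\ge\eta$. Condition on a pilot sample for which this bound holds.

\emph{Step 2: Sub-Gaussian error.} Let $\zeta=b'Z$ be the difference between the fitted and true indices, so that $\|b\|_0\le2s$. Then
\[
c\min\{|\zeta|,1\}\le|\check f-f^\star|\le|\zeta|.
\]
For the logistic model this holds because overlap bounds the true index. For the linear model it holds because $|f^\star|\le1$ while the clipping is at $\pm2$.

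Assumption~\ref{as:sparse}(i) gives $\|\zeta\|_{P,4}\le C\|\zeta\|_{P,2}$. By the Paley--Zygmund inequality, $\Pr(|\zeta|\ge\|\zeta\|_{P,2}/2)\ge c$. Hence $\min\{\|\zeta\|_{P,2},1\}\le C\sqrt{S/n}$. The error $\Delta$ after the final clipping satisfies $|\Delta|\le\min\{|\zeta|,2\}$. So there is $C_1\ge1$ such that
\[
\E e^{\Delta^2/r^2}\le2,\qquad r:=C_1\sqrt{S/n}.
\]
The errors $\Delta_1,\dots,\Delta_n$ on the main sample are i.i.d. Markov's inequality gives
\begin{equation}\label{eq:l2}
\Pr\Big(\sum_i\Delta_i^2>2nr^2\Big)\le2^ne^{-2n}\le e^{-n}.
\end{equation}
This proves the first claim.

\emph{Step 3: The lists.} Now let $S+\log M\le n$, so that $K_M\ge S$ and $\delta^2=r^2\log(en/K_M)\ge r^2$. Since $(|\Delta|-\delta)^2\le\Delta^2-\delta^2$ when $|\Delta|\ge\delta$,
\[
\E e^{(|\Delta|-\delta)_+^2/r^2}\le1+2e^{-\delta^2/r^2}=1+\frac{2K_M}{en}.
\]
Therefore
\begin{equation}\label{eq:tail}
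\Pr\Big(\sum_i(|\Delta_i|-\delta)_+^2>2K_Mr^2\Big)\le e^{2K_M/e-2K_M}\le e^{-K_M}\le1/n.
\end{equation}

Work outside the events in \eqref{eq:l2} and \eqref{eq:tail}. Let $f$ be a member of the cover within $n^{-1/2}$ of $f^\star$. Let $\bar f$ be its projection onto the cube of radius $\delta$ around the pilot $\widehat f$. Projection is a contraction that fixes $\widehat f$, and it moves $f^\star$ by at most $r\sqrt{2K_M}$. Thus
\[
\|\bar f-f^\star\|\le n^{-1/2}+r\sqrt{2K_M}\le3\delta\sqrt{K_M},\qquad
\|\bar f-\widehat f\|\le n^{-1/2}+r\sqrt{2n}\le3C_1\sqrt S.
\]
For the pair of outcome regressions these bounds are multiplied by $\sqrt2$. If $C_2\ge18C_1^2$, the projection is kept in the list and Condition~\ref{cond:lists}(ii) holds.

Finally, \eqref{eq:cover} with $\epsilon=1/(2n)$ shows that each list has at most $e^{CS}$ members. This is at most $e^K$ for $C_2$ large enough. The rest of Condition~\ref{cond:lists}(i) holds by construction. \qed

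\subsubsection*{Proof of Lemma~\ref{lem:conc}}

In this proof $x=(x_1,\dots,x_n)$ with $x_i\in\R^2$, and $\mathsf w_i=(w_i,\tilde w_i)$. Thus $Q_x=\prod_i(1+x_i'\mathsf w_i)/4$.

(a) The derivative of $\Phi$ in direction $h$ is
\[
\E_{Q_x}\Big[\varphi\sum_i\frac{h_i'\mathsf w_i}{1+x_i'\mathsf w_i}\Big].
\]
Under $Q_x$ the summands are independent with mean zero. The $i$th has variance
\[
\frac14\sum_{\mathsf w_i}\frac{(h_i'\mathsf w_i)^2}{1+x_i'\mathsf w_i}\le4\|h_i\|^2,
\]
because $1+x_i'\mathsf w_i\ge1/4$. The standard deviation of $\varphi$ is at most $1/2$. By Cauchy--Schwarz the derivative is at most $\|h\|$ in absolute value.

(b) Let $\mu=\bigotimes_i\mu_i$ be the law of $\xi=(\xi_1,\dots,\xi_n)$. Put $e=f-g$ and $F=\Phi(f)-\Phi(g)$. We show that every law $\nu$ with finite relative entropy $\mathrm{KL}(\nu\|\mu)$ satisfies
\begin{equation}\label{eq:entropy}
\E_\nu F\le\tfrac32\|\E_\mu e\|+3\delta_0\sqrt{\mathrm{KL}(\nu\|\mu)}.
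\end{equation}

\emph{Step 1: Erase coordinates.} Let $J\subset\{1,\dots,n\}$ contain each index independently with probability $2/3$, independently of $\xi$. Put $x^J_i=\frac32x_i\one\{i\in J\}$. Since $\Phi$ is affine in each $x_i$, we have $\Phi(x)=\E_J\Phi(x^J)$. Hence
\[
F=\frac32\int_0^1\E_J\sum_{i\in J}\nabla_i\Phi\big((g+re)^J\big)'e_i\,dr.
\]
The partial gradient $\nabla_i\Phi$ does not depend on its $i$th argument. In this display it is therefore a function of $\xi_{J\setminus i}$ alone. When taking the expectation under $\nu$, we may replace $e_i$ by
\[
\E_\nu[e_i\mid\xi_{J\setminus i}]=:\E_\mu e_i+d_{i,J}.
\]
The point $(g+re)^J$ lies in the set of part (a). The Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{eq:cs}
\E_\nu F\le\frac32\|\E_\mu e\|+\frac32\Big(\E_J\sum_{i\in J}\E_\nu\|d_{i,J}\|^2\Big)^{1/2}.
\end{equation}

\emph{Step 2: Bound the conditional means.} Let $\calK(J)$ be the relative entropy between the laws of $\xi_J$ under $\nu$ and under $\mu$. We have $\|e_i\|\le\delta_0$. So $\|d_{i,J}\|$ is at most $2\delta_0$ times the total variation distance between $\mu_i$ and the $\nu$-conditional law of $\xi_i$ given $\xi_{J\setminus i}$. By Pinsker's inequality and the chain rule,
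\[
\E_\nu\|d_{i,J}\|^2\le2\delta_0^2\{\calK(J)-\calK(J\setminus i)\}.
\]
An index is twice as likely to be in $J$ as outside it. Hence
\[
\E_J\sum_{i\in J}\{\calK(J)-\calK(J\setminus i)\}=2\,\E_J\sum_{i\notin J}\{\calK(J\cup i)-\calK(J)\}.
\]
Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Applying this conditionally on $\xi_J$ gives
\[
\sum_{i\notin J}\{\calK(J\cup i)-\calK(J)\}\le\mathrm{KL}(\nu\|\mu)-\calK(J)\le\mathrm{KL}(\nu\|\mu).
\]
The expression in parentheses in \eqref{eq:cs} is thus at most $4\delta_0^2\,\mathrm{KL}(\nu\|\mu)$. This proves \eqref{eq:entropy}.

\emph{Step 3: Tails.} Suppose $A=\{F>\frac32\|\E_\mu e\|+3\delta_0\sqrt t\}$ has positive probability. Take $\nu=\mu(\cdot\mid A)$, for which $\mathrm{KL}(\nu\|\mu)=\log(1/\mu(A))$. Then \eqref{eq:entropy} forces $\log(1/\mu(A))\ge t$. Exchanging $f$ and $g$ gives the other tail. \qed

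\subsection{Proofs of Second Stage Results}

\subsubsection*{Proof of Theorem~\ref{thm:rules}}

Condition on the pilot sample and $\bZ$. The pilots, lists and functions $\Phi_j$ are then fixed, and the vectors $\xi_i=(R_i,D_i,Y_i)$ are independent.

\emph{Step 1: The coupling.} Put $H^\star=H(\pi^\star,\hm)$ if (P) holds, and $H^\star=H(\hpi,m^\star)$ otherwise. In both cases the $H_i^\star$ are independent with means $\tau_i/B$. Given the data and the roles, draw $(\hW,\tW)$ from $Q_{V(\widehat u,\widehat v),H^\star}$. This gives $\hW$ the law prescribed in Section~\ref{sec:procedure} and gives $\tW$ the oracle law. Moreover,
\begin{equation}\label{eq:means}
\E\varphi_j(\bZ,\hW,\tW)=\E\Phi_j(V(\widehat u,\widehat v),H^\star),\qquad
\E\Phi_j(H^\star,H^\star)=\Phi_j(\tau/B,\tau/B).
\end{equation}
It suffices to show that these two quantities differ by at most $2\lambda+4e^{-K}$ when (P) or (O) holds.

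\emph{Step 2: Propensity-side differences.} Fix $\pi\in\Pi$. Direct calculation gives
\[
e_i:=G^{\mathrm p}_i(\pi;u)-H_i(\pi,\hm)=\tfrac2B(\pi_i-\hpi_i)\{R_iT_i(\pi)+(1-R_i)u_i\},
\]
where
\[
T_i(\pi)=\frac{D_i(Y_i-\hm_{1i})}{\pi_i\hpi_i}+\frac{(1-D_i)(Y_i-\hm_{0i})}{(1-\pi_i)(1-\hpi_i)}.
\]
Thus $|e_i|\le4\delta/(\eta^2B)$. For nonrandom $u$ we have $\E e_i=B^{-1}(\pi_i-\hpi_i)\{t_i(\pi)+u_i\}$, with
\[
t_i(\pi)=\frac{\pi_i^\star(m_{1i}^\star-\hm_{1i})}{\pi_i\hpi_i}+\frac{(1-\pi_i^\star)(m_{0i}^\star-\hm_{0i})}{(1-\pi_i)(1-\hpi_i)}.
\]
Let $u_i^\star=-t_i(\pi^\star)$. This does not depend on the candidate $\pi$. It is admissible because $|u_i^\star|\le2/\{\hpi_i(1-\hpi_i)\}\le3/\eta$.

We have $|t_i(\pi)-t_i(\pi^\star)|\le4|\pi_i-\pi_i^\star|/\eta^2$, and under (P) we have $\|\pi-\pi^\star\|\le2\sqrt K$. We also have $\|t(\pi)\|\le\sqrt2\,\|m^\star-\hm\|/\eta^2$. It follows that
\begin{equation}\label{eq:meanbound}
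\|\E e\|\le\frac{8\delta\sqrt K}{\eta^2B}
\end{equation}
under (P) with $u=u^\star$, and also under (O) with $u=0$.

\emph{Step 3: Outcome-side differences.} Fix $m\in\calM$ and put
\[
a_i=\frac{m_{1i}-\hm_{1i}}{\hpi_i}+\frac{m_{0i}-\hm_{0i}}{1-\hpi_i},\qquad\text{so that }|a_i|\le2\delta/\eta.
\]
Since $\psi_i(\hpi,\hm)-\psi_i(\hpi,m)=(D_i-\hpi_i)a_i$,
\[
e_i:=G^{\mathrm o}_i(m;v)-H_i(\hpi,m)=\tfrac2B\{R_i(D_i-\hpi_i)a_i+(1-R_i)v_i(m_{D_ii}-\hm_{D_ii})\}.
\]
Again $|e_i|\le4\delta/(\eta^2B)$. Let
\[
v_i^\star=-(\pi_i^\star-\hpi_i)\Big\{\frac{D_i}{\pi_i^\star\hpi_i}+\frac{1-D_i}{(1-\pi_i^\star)(1-\hpi_i)}\Big\}.
\]
This is a function of $\xi_i$ and does not depend on $m$. It is a difference of two numbers in $[1,1/\eta]$, so it is admissible. We have $\E[v_i^\star(m_{D_ii}-\hm_{D_ii})]=-(\pi_i^\star-\hpi_i)a_i$. Hence $\E e=0$ when $v=v^\star$. When $v=0$ we have $\E e_i=(\pi_i^\star-\hpi_i)a_i/B$, so \eqref{eq:meanbound} holds under (P).

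\emph{Step 4: Feasibility.} In each of these four cases, apply Lemma~\ref{lem:conc}(b) with $f_i=(G_i,H_i)$, $g_i=(H_i,H_i)$, $\delta_0=4\delta/(\eta^2B)$ and $t=3K$. The resulting threshold is at most $(12+12\sqrt3)\delta\sqrt K/(\eta^2B)\le\lambda$. There are at most $e^{2K}$ pairs of a rule and a candidate. So each of the following four inequalities fails with probability at most $2e^{-K}$:
\begin{equation}\label{eq:feasible}
\begin{aligned}
\text{under (P):}&\qquad I^{\mathrm p}(u^\star)\le\lambda,&\quad I^{\mathrm o}(0)&\le\lambda;\\
\text{under (O):}&\qquad I^{\mathrm o}(v^\star)\le\lambda,&\quad I^{\mathrm p}(0)&\le\lambda.
\end{aligned}
\end{equation}

\emph{Step 5: Conclusion under (P).} By \eqref{eq:feasible}, $\Pr(\widehat v\ne0)\le2e^{-K}$ and $\Pr(I^{\mathrm p}(\widehat u)>\lambda)\le2e^{-K}$. Since $\Phi_j\in[0,1]$, replacing $\widehat v$ by $0$ in \eqref{eq:means} changes the expectation by at most $2e^{-K}$.

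Both $\widehat u$ and $H^\star$ are functions of the roles and of $\{(D_i,Y_i):R_i=1\}$. Given these variables, the treatments $\{D_i:R_i=0\}$ are independent with means $\pi_i^\star$. Since $\Phi_j$ is affine in each pair,
\[
\E\Phi_j(V(\widehat u,0),H^\star)=\E\Phi_j(G^{\mathrm p}(\pi^\star;\widehat u),H^\star).
\]
Choose $\pi\in\Pi$ with $\|\pi-\pi^\star\|\le\delta\sqrt K$. Replacing $\pi^\star$ by $\pi$ moves each of $G^{\mathrm p}(\cdot\,;\widehat u)$ and $H(\cdot\,,\hm)$ by at most $4\delta\sqrt K/(\eta^2B)$ in Euclidean norm. By Lemma~\ref{lem:conc}(a),
\[
\big|\Phi_j(G^{\mathrm p}(\pi^\star;\widehat u),H^\star)-\Phi_j(H^\star,H^\star)\big|\le I^{\mathrm p}(\widehat u)+\frac{16\delta\sqrt K}{\eta^2B}\le I^{\mathrm p}(\widehat u)+\lambda.
\]
Since $I^{\mathrm p}\le1$, we have $\E I^{\mathrm p}(\widehat u)\le\lambda+2e^{-K}$. The total difference is at most $2\lambda+4e^{-K}$.

\emph{Step 6: Conclusion when only (O) holds.} Now $\Pr(\widehat u\ne0)\le2e^{-K}$ and $\Pr(I^{\mathrm o}(\widehat v)>\lambda)\le2e^{-K}$. Both $\widehat v$ and $H^\star$ are functions of the roles, all treatments, and $\{Y_i:R_i=1\}$. Given these variables, the outcomes $\{Y_i:R_i=0\}$ are independent with means $m^\star_{D_ii}$. Hence
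\[
\E\Phi_j(V(0,\widehat v),H^\star)=\E\Phi_j(G^{\mathrm o}(m^\star;\widehat v),H^\star).
\]
Replacing $m^\star$ by a nearest member of $\calM$ moves each of $G^{\mathrm o}(\cdot\,;\widehat v)$ and $H(\hpi,\cdot)$ by at most $4\delta\sqrt K/(\eta^2B)$. The calculation of Step 5 gives the same bound.

Averaging over the pilot sample and $\bZ$ adds at most $\beta$. \qed

\subsubsection*{Proofs of Theorems~\ref{thm:tests} and~\ref{thm:est}}

We first show that \eqref{eq:transfer} holds with right side $C\eps_n(M)$ for every $P\in\calP$. If $S+\log M\le n$, this follows from Theorem~\ref{thm:rules}, Lemma~\ref{lem:first} and \eqref{eq:tuning}, since $M\le e^K$ and $e^{-K}\le1/n$.

Otherwise $K_M=n$ and $\widehat u=\widehat v=0$. Use the coupling of Step 1 above with $H^\star=H(\pi^\star,\hm)$. Given the pilot sample and $\bZ$, the pairs $(V_i(0,0),H_i^\star)$ are independent. So the conditional mean of $\varphi_j$ is $\Phi_j(\E V(0,0),\tau/B)$, where
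\[
\E V_i(0,0)-\frac{\tau_i}{B}=\frac{\pi_i^\star-\hpi_i}{B}\Big\{\frac{m^\star_{1i}-\hm_{1i}}{\hpi_i}+\frac{m^\star_{0i}-\hm_{0i}}{1-\hpi_i}\Big\}.
\]
By Lemma~\ref{lem:first}, this vector has norm at most $C\sqrt S/B$ with probability at least $1-C/n$. Lemma~\ref{lem:conc}(a) gives the claim.

For a test, $\E\Phi_j(\tau/B,\tau/B)=\E\varphi_j(\bZ,W)$. This proves Theorem~\ref{thm:tests}.

For Theorem~\ref{thm:est}, put $p_j=P(\rho(T(\bZ,W),\theta)>r_j)$. Both marginals of $Q_{\tau/B,\tau/B}$ are the oracle law given $\bZ$. The triangle inequality therefore gives $\E\Phi_j(\tau/B,\tau/B)\le2p_j$. It follows that
\[
P\big(\rho(T(\bZ,\hW),T(\bZ,\tW))>2r_j\big)\le2p_j+C\eps_n(M).
\]
Also $P(\rho(T(\bZ,\tW),\theta)>r_j)=p_j$. A second use of the triangle inequality completes the proof. \qed

\subsubsection*{Proof of Corollary~\ref{cor:sets}}

For (a), choose $t\in\mathcal N$ with $\rho(t,\theta)\le h$. Then $\theta\in\calC$ implies $t\in\calC^h$, and $t\in\calC^h$ implies $\theta\in\calC^{2h}$. Apply Theorem~\ref{thm:tests} to the middle event and to the $L$ further events. Part (b) is Theorem~\ref{thm:tests} with $M=1$. Part (c) follows from (b), because Theorem~\ref{thm:est} bounds the probability that the ball misses $\theta$. \qed

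\subsection{Proof of the Lower Bounds}

Here $S=s\log d_z\le n$. Let $Z$ consist of an intercept and $d_z-1$ independent uniform signs. For any nonzero $b$, the variable $|b'Z|$ is distributed as the absolute value of a Rademacher sum. So $\E\exp\{(b'Z)^2/(4\|b\|^2)\}\le\sqrt2$, and Assumption~\ref{as:sparse}(i) holds at every sparsity level.

Set aside $s$ disjoint blocks of sign coordinates, each of size $N=\lfloor d_z/(2s)\rfloor$. For large $n$, we have $s/N\le4n/d_z$, and at least $2n+1$ sign coordinates remain. For a set $A$ of coordinates, let $U_A=\sum_{l\in A}Z_l$. Put
\[
a^2=\frac{\log d_z}{10n},\qquad\text{so that }as\le1/3.
\]
Outcomes take values $\pm1$, and we write $\bar D=2D-1$. Under the null law $P_0\in\calP$, the signs $\bar D$ and $Y$ are uniform and independent of each other and of $Z$. Averages over indices are uniform.

\subsubsection*{Proof of Theorem~\ref{thm:lower}(a)}

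Let $s_1=s-1$, and let $A$ contain one coordinate from each of the first $s_1$ blocks. Define $P_A$ by
\[
\pi^\star=(1+aU_A)/2,\qquad m_1^\star=aU_A-a^2s_1,\qquad m_0^\star=0.
\]
The outcome model is correct and $\pi^\star\in[1/3,2/3]$, so $P_A\in\calP$. The likelihood ratio of one observation relative to $P_0$ is
\[
(1+aU_A\bar D)\{1+DY(aU_A-a^2s_1)\}.
\]

Take two sets $A,\tilde A$ with $h=|A\cap\tilde A|$. Put
\[
f(U)=(1+aU)(aU-a^2s_1)=a(1-a^2s_1)U+a^2(U^2-s_1).
\]
The $P_0$-mean of the product of the two one-observation likelihood ratios is
\[
1+a^2h+\tfrac12\E[f(U_A)f(U_{\tilde A})]=1+a^2h+\tfrac12a^2(1-a^2s_1)^2h+a^4h(h-1)\le1+2a^2h.
\]
For independent uniform $A,\tilde A$, the overlap $h$ is binomial with parameters $s_1$ and $1/N$. For the full sample of size $2n$,
\[
1+\chi^2\Big(\avg_AP_A^{2n},\,P_0^{2n}\Big)\le\E e^{4na^2h}\le(1+d_z^{2/5}/N)^s\le\exp(4nd_z^{-3/5})\to1.
\]
So the expectations of any $[0,1]$-valued statistic under the mixture and under $P_0$ differ by $o(1)$.

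On the oracle sample, $\sum_iW_i$ has variance at most $n$. Its mean is $0$ under $P_0$ and $-na^2s_1/B$ under each $P_A$. We have $na^2s_1/(B\sqrt n)\ge S/(20B\sqrt n)\to\infty$. The test $\one\{\sum_iw_i<-na^2s_1/(2B)\}$ therefore has oracle rejection probability $o(1)$ under $P_0$ and $1-o(1)$ under every $P_A$. Any signal must be in error by at least $1/2-o(1)$ under one of these laws. \qed

\subsubsection*{Proof of Theorem~\ref{thm:lower}(b)}

Put $k=\min\{n,(\log M)/3\}$. Then $S\le k\le n$ and $K_M/4\le k\le K_M$. Let $J=\min\{s,\lceil\log(en/k)/3\rceil\}$. The hypothesis implies $SkJ/(nB^2)\to\infty$.

\emph{Step 1: The laws.} Let $A$ contain one coordinate from each of the $s$ blocks. Put
\[
t=\sqrt{sJ/8},\qquad F_A=\operatorname{sign}(U_A)\one\{|U_A|\ge t\},\qquad q=\Pr(|U_A|\ge t).
\]
By the Paley--Zygmund inequality, a sum of $l$ uniform signs is at least $\sqrt l/2$ with probability at least $3/32\ge e^{-3}$. Split $A$ into $J$ groups, each of size at least $s/(2J)$. This gives $q\ge e^{-3J}\ge k/(e^4n)$. Hence the number $\omega>0$ defined by
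\[
\omega^2=\frac{k}{4e^4nq}
\]
is at most $1/2$.

Fix $\lceil2k\rceil$ sign coordinates outside the blocks. Let $\sigma$ range over the products of nonempty subsets of these coordinates. Distinct products are pairwise independent uniform signs. For $\theta=(\sigma,A)$, define $P_\theta\in\calP$ by
\[
\pi^\star=(1+\omega\sigma|F_A|)/2,\qquad m_1^\star=aU_A,\qquad m_0^\star=0.
\]
There are at most $2^{\lceil2k\rceil}N^s\le e^{3k}\le M$ such laws. The likelihood ratio of the full sample relative to $P_0$ is
\[
L_\theta=\prod_{i=1}^{2n}(1+\omega\sigma_i|F_{A,i}|\bar D_i)(1+aD_iY_iU_{A,i}).
\]

\emph{Step 2: The tests.} Define $\ell_\theta\in\R^n$, a function of $\bZ$, by
\[
\ell_{\theta,i}=(\omega-\sigma_i)F_{A,i}/\sqrt{nq}.
\]
Then $\E\|\ell_\theta\|^2=1+\omega^2\le2$, and always $\|\ell_\theta\|^2\le9/(4q)\le Cn$. Under $P_\theta$, the oracle statistic $\ell_\theta'W$ is a sum of i.i.d.\ terms and has variance at most $2$. Its mean does not depend on $\theta$ and equals
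\[
\mu=\frac{\omega a}{B}\sqrt{\frac nq}\;\E[F_AU_A]\ge\frac{\omega at\sqrt{nq}}{B}\ge c\sqrt{\frac{SkJ}{nB^2}}\to\infty.
\]
So the test $\varphi_\theta=\one\{\ell_\theta'w>\mu/2\}$ has oracle rejection probability at least $1-8/\mu^2$ under $P_\theta$.

Let $\hW$ be any signal, and put $\Sigma=\avg_\theta L_\theta\ell_\theta\ell_\theta'$. By Markov's inequality and a change of measure,
\begin{equation}\label{eq:markov}
\avg_\theta P_\theta(\ell_\theta'\hW>\mu/2)\le\frac4{\mu^2}\,\E_0[\hW'\Sigma\hW].
\end{equation}
We show that the last expectation is at most $2+o(1)$, uniformly over signals.

\emph{Step 3: The conditional mean of $\Sigma$ is diagonal.} Let $\mathcal G$ be generated by all treatments and outcomes. Put $\Sigma_\theta=L_\theta\ell_\theta\ell_\theta'$, $\bar\Sigma_\theta=\E_0[\Sigma_\theta\mid\mathcal G]$ and $\bar\Sigma=\avg_\theta\bar\Sigma_\theta$. For one observation,
\begin{align*}
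&\E_0\big[(1+\omega\sigma|F_A|\bar D)(1+aDYU_A)(\omega-\sigma)F_A\mid D,Y\big]\\
&\qquad=\omega(1-\bar D)\,\E_0\big[(1+aDYU_A)F_A\mid D,Y\big]=0.
\end{align*}
Indeed, $1-\bar D=0$ if $D=1$, and the last expectation is $\E F_A=0$ if $D=0$. Observations are independent given $\mathcal G$, so $\bar\Sigma$ is diagonal. Since $\hW_i^2=1$,
\begin{equation}\label{eq:diag}
\E_0[\hW'\bar\Sigma\hW]=\E_0\operatorname{tr}\bar\Sigma=\avg_\theta\E_\theta\|\ell_\theta\|^2\le2.
\end{equation}

\emph{Step 4: $\Sigma$ is close to its conditional mean.} Take $\theta=(\sigma,A)$ and $\tilde\theta=(\tilde\sigma,\tilde A)$, and let $h=|A\cap\tilde A|$. If $\sigma\ne\tilde\sigma$ and $h=0$, then $\Sigma_\theta$ and $\Sigma_{\tilde\theta}$ are independent given $\mathcal G$ under $P_0$. In all cases, for the Frobenius inner product,
\[
\E_0\langle\Sigma_\theta-\bar\Sigma_\theta,\Sigma_{\tilde\theta}-\bar\Sigma_{\tilde\theta}\rangle\le\E_0\langle\Sigma_\theta,\Sigma_{\tilde\theta}\rangle\le Cn^2\,\E_0[L_\theta L_{\tilde\theta}].
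\]
The first inequality holds because $\bar\Sigma_\theta$ and $\bar\Sigma_{\tilde\theta}$ are positive semidefinite. It remains to average $\E_0[L_\theta L_{\tilde\theta}]$ over the pairs with $\sigma=\tilde\sigma$ or $h\ge1$.

If $\sigma\ne\tilde\sigma$, then $\E_0[L_\theta L_{\tilde\theta}]=(1+a^2h/2)^{2n}\le d_z^{h/10}$. The pairs of this kind with $h\ge1$ contribute at most
\[
\sum_{h=1}^s\binom sh\Big(\frac{d_z^{1/10}}{N}\Big)^h\le\exp(4nd_z^{-9/10})-1\le Cnd_z^{-9/10}.
\]
If $\sigma=\tilde\sigma$, the Cauchy--Schwarz inequality gives
\[
\E_0[L_\theta L_{\tilde\theta}]\le\big(\E_0[(1+\omega^2F_A^2)(1+a^2DU_A^2)]\big)^{2n}\le\exp\{2n(\omega^2q+a^2s)\}\le e^{k/4}.
\]
These pairs form a fraction at most $2\cdot4^{-k}$ of all pairs. They contribute at most $2e^{-k}\le2/d_z$.

Since $d_z\ge n^6$, we conclude that
\[
\E_0\|\Sigma-\bar\Sigma\|_F^2\le Cn^2\big(nd_z^{-9/10}+d_z^{-1}\big)=o(n^{-2}).
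\]
Therefore $\E_0|\hW'(\Sigma-\bar\Sigma)\hW|\le n\,\E_0\|\Sigma-\bar\Sigma\|_F=o(1)$. Together with \eqref{eq:diag}, this shows that the right side of \eqref{eq:markov} tends to zero, uniformly over signals. For every signal there is thus a $\theta$ such that, under $P_\theta$, the test $\varphi_\theta$ rejects with probability $o(1)$ on the signal and $1-o(1)$ on the oracle sample. \qed

\end{document}
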